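# A Short Proof of Positivity and the Quasi-Newton Equation for the Partitioned Updates of Coleman and Fenyes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Fenyes proposed two quasi-Newton updates for equality constrained minimization, each defined through a real root of a cubic. Suppose that the current reduced Hessian approximation is positive definite and that the step has nonzero components in both the range space and the null space. Their main theorems say that each update is then well defined, satisfies its quasi-Newton equation, and keeps the reduced approximation positive definite. We prove both theorems, for every real root, from one lemma with a four-step proof. The argument uses no optimality conditions, elimination, determinants or inversion formula. Positivity holds because the old Cholesky factor is a matrix multiple of the new factor.

**Key Words.** equality constraints, quasi-Newton method, secant update, reduced Hessian, positive definiteness, product form.

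**Subject Classification.** AMS/MOS: 65K05, 90C53.

**Abbreviated Title.** a short proof for partitioned updates

## 1. The Equality Constrained Problem

This paper concerns Hessian approximations for the problem

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0, \tag{NEP}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$, where $0<t<n$. Let the matrix $A$ of constraint gradients have full column rank. Write $A=YR$, where $R$ is triangular and $[Y\ Z]$ is orthogonal. In the basis $[Y\ Z]$, a symmetric approximation to the Hessian of the Lagrangian has blocks $B_{YY}$, $B_{ZY}=B_{YZ}^T$ and $B_{ZZ}$. We assume throughout that $B_{ZZ}$ is positive definite, so that $B_{ZZ}=LL^T$ with $L$ nonsingular.

Let $s$ be a step and $y$ the resulting change in the gradient of the Lagrangian. Put $s_Y=Y^Ts$ and $s_Z=Z^Ts$, and define $y_Y$, $y_Z$ likewise. The updated blocks should satisfy the quasi-Newton equation

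$$\begin{bmatrix}B_{YY}^+&B_{YZ}^+\\ B_{ZY}^+&B_{ZZ}^+\end{bmatrix}\begin{bmatrix}s_Y\\ s_Z\end{bmatrix}=\begin{bmatrix}y_Y\\ y_Z\end{bmatrix},$$

and $B_{ZZ}^+$ should be positive definite. The question is purely algebraic, and we allow $y$ to be any vector.

### 1.1. The Form of the Updates

Coleman and Fenyes (1988) take

$$B_{YY}^+=B_{YY}+K,\qquad B_{ZY}^+=B_{ZY}+H=(B_{YZ}^+)^T,\qquad B_{ZZ}^+=JJ^T,\quad J=L+E,$$

with $K$ symmetric. (They write $G+G^T$ for $K$.) The matrix $B_{ZZ}^+$ is always symmetric, and it is positive definite exactly when $J$ is nonsingular. The two halves of the quasi-Newton equation become

$$Ks_Y+H^Ts_Z=r_Y\doteq y_Y-B_{YY}s_Y-B_{YZ}s_Z, \tag{1.1}$$

$$Hs_Y+JJ^Ts_Z=r_Z\doteq y_Z-B_{ZY}s_Y. \tag{1.2}$$

Their Lower-Half Update (LHU) specifies $H$ and $E$ and is meant to satisfy (1.2). Their Partitioned BFGS Update (PBU) also specifies $K$ and is meant to satisfy both equations. We abbreviate

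$$a\doteq s_Y^Ts_Y,\qquad b\doteq s_Z^TB_{ZZ}s_Z,\qquad d\doteq s_Z^Ts_Z .$$

Section 2 reviews earlier work. Section 3 contains the complete proofs of the two main theorems. Section 4 obtains the special cases and the minimum change property as corollaries, and Section 5 compares the argument with the original one.

## 2. Earlier Work on Maintaining Positivity

Positivity of $B_{ZZ}$ matters because it yields descent. Let $g=\nabla f$, and let $s$ be the quadratic programming step, given by $R^Ts_Y=-c$ and $B_{ZZ}s_Z=-Z^Tg-B_{ZY}s_Y$. For fixed $\lambda$, the derivative of $f-\lambda^Tc+\frac12\sigma c^Tc$ along $s$ is $g^Ts+\lambda^Tc-\sigma c^Tc$. If $c\ne0$, this is negative for all large $\sigma$. If $c=0$, then $s_Y=0$ and the derivative is $-b$, which is negative when $s_Z\neq0$. This routine calculation recovers Theorem 2.2 of Coleman and Fenyes (1988) and is not used below.

A BFGS update of $B_{ZZ}$ alone needs positive curvature along the step. Powell (1978) secures curvature by modifying the gradient difference. Coleman and Conn (1984) obtain it near a solution with an extra gradient evaluation. Nocedal and Overton (1985) skip the update when the range-space step is relatively large.

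The LHU and PBU need no curvature condition when $s_Y\ne0$ and $s_Z\ne0$. This is the content of Theorems 3.1 and 3.4 of Coleman and Fenyes (1988), to which all our comparisons refer; see also Fenyes (1987) and the journal version, Coleman and Fenyes (1992). They derive the formulas from Lagrange conditions and eliminate the multipliers to reach a cubic. For the LHU they test $J$ for singularity by the Sherman-Morrison-Woodbury formula and leave the quasi-Newton equation to a substitution. The proof for the PBU is omitted as similar. Wagner and Todd (2000) later derived a class of rank-three least-change updates for the same setting. We know of no other proof of the two theorems.

Two older ideas underlie our argument. Dennis and Schnabel (1981) derive BFGS by applying Broyden's update to $L$ along a multiple $w$ of $L^Ts$, chosen so that $J^Ts=w$. Their construction is the case $\mu=0$ of Lemma 3.1. Brodlie, Gourlay and Greenstadt (1973) control positivity by writing an update as a product, and (3.3) below is a relation of their kind. What is added here is a way of reducing both the LHU and the PBU to a single such calculation.

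## 3. Verifying the Two Updates

### 3.1. A Rank-One Change of the Factor

**Lemma 3.1**

*Let $r\in\mathbb R^{n-t}$, $\mu\ge0$ and $\alpha\ne0$ satisfy $\mu+b\alpha^2>0$ and*

$$\mu(1-1/\alpha)+b\alpha^2=s_Z^Tr. \tag{3.1}$$

*Define*

$$w=\alpha L^Ts_Z,\qquad u=\frac{r-Lw}{\mu+w^Tw},\qquad J=L+uw^T. \tag{3.2}$$

*Then $s_Z^Tu=1-1/\alpha$, $\ J^Ts_Z=w$, the matrix $J$ is nonsingular, and $\mu u+JJ^Ts_Z=r$.*

**Proof:**

We have $w^Tw=b\alpha^2$ and $s_Z^TLw=b\alpha$. Subtracting $b\alpha$ from both sides of (3.1) gives $(1-1/\alpha)(\mu+w^Tw)=s_Z^T(r-Lw)$, that is, $s_Z^Tu=1-1/\alpha$.

Hence $J^Ts_Z=w/\alpha+(1-1/\alpha)w=w$.

We may therefore replace $w^T$ by $s_Z^TJ$ in the definition of $J$, which gives

$$(I-us_Z^T)\,J=L. \tag{3.3}$$

Since $L$ is nonsingular, so is $J$.

Finally, $JJ^Ts_Z=Jw=Lw+(w^Tw)u=r-\mu u$. ■

### 3.2. The Lower-Half Update

The LHU takes a real root $\alpha$ of

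$$\alpha^3+\frac{a-s_Z^Tr_Z}{b}\,\alpha-\frac ab=0 \tag{3.4}$$

and sets

$$u=\frac{r_Z-\alpha B_{ZZ}s_Z}{a+b\alpha^2},\qquad H=us_Y^T,\qquad E=\frac{us_Z^TL}{1-s_Z^Tu}. \tag{3.5}$$

**Theorem 3.2** (Coleman and Fenyes, Theorem 3.1)

*Let $B_{ZZ}=LL^T$ be positive definite, and let $s_Y\ne0$ and $s_Z\ne0$. Then (3.4) has a real root. For every real root, the update (3.5) is well defined and satisfies (1.2), and $B_{ZZ}^+$ is symmetric and positive definite.*

**Proof:**

Here $a,b>0$. A real cubic has a real root, and zero is not a root of (3.4). Multiplied by $b/\alpha$, equation (3.4) is (3.1) with $\mu=a$ and $r=r_Z$, and $u$ is the vector in (3.2).

By Lemma 3.1, $1-s_Z^Tu=1/\alpha\ne0$, so $E$ is defined and equals $uw^T$. Thus $L+E$ is the nonsingular matrix $J$ of the lemma. Since $Hs_Y=au$, the last assertion of the lemma is (1.2). ■

### 3.3. The Partitioned BFGS Update

The PBU takes a real root $\alpha$ of

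$$\alpha^3+\frac{a(a-2s_Z^Tr_Z)+d(s_Y^Tr_Y-s_Z^Tr_Z)}{b(2a+d)}\,\alpha-\frac{a^2}{b(2a+d)}=0 \tag{3.6}$$

and computes in turn

$$\tau=\tfrac12(1-1/\alpha),\qquad \gamma=\frac{s_Y^Tr_Y-a\tau}{2a+d}, \tag{3.7}$$

$$u_Y=\frac{r_Y-(\gamma+\tau)s_Y}{a+d},\qquad u_Z=\frac{r_Z-\gamma s_Z-\alpha B_{ZZ}s_Z}{a+2b\alpha^2}, \tag{3.8}$$

$$K=u_Ys_Y^T+s_Yu_Y^T,\qquad H=u_Zs_Y^T+s_Zu_Y^T,\qquad E=\frac{2u_Zs_Z^TL}{1-2s_Z^Tu_Z}. \tag{3.9}$$

The original formulas have $s_Z^Tu_Z$ and $s_Y^Tu_Y$ in place of $\tau$ and $\gamma$, so we also prove that these quantities agree.

**Theorem 3.3** (Coleman and Fenyes, Theorem 3.4)

*Let $B_{ZZ}=LL^T$ be positive definite, and let $s_Y\ne0$ and $s_Z\ne0$. Then (3.6) has a real root. For every real root, the update (3.7)-(3.9) is well defined, with $s_Z^Tu_Z=\tau$ and $s_Y^Tu_Y=\gamma$. It satisfies (1.1) and (1.2), and $B_{ZZ}^+$ is symmetric and positive definite.*

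**Proof:**

As before, real roots exist and are nonzero. Multiplied by $b/\alpha$, equation (3.6) reads

$$\frac{2a^2\tau+d\,s_Y^Tr_Y}{2a+d}+b\alpha^2=s_Z^Tr_Z .$$

By (3.7) the fraction equals $a\tau+d\gamma$, so

$$a\tau+d\gamma+b\alpha^2=s_Z^Tr_Z. \tag{3.10}$$

This is (3.1) with $\mu=a/2$ and $r=r_Z-\gamma s_Z$, and the vector in (3.2) is then $u=2u_Z$. By Lemma 3.1, $s_Z^Tu_Z=\tau$, so $E$ is defined and equals $2u_Zw^T$. The lemma also shows that $J=L+E$ is nonsingular and that $au_Z+JJ^Ts_Z=r_Z-\gamma s_Z$.

Next, (3.8) and (3.7) give $(a+d)s_Y^Tu_Y=s_Y^Tr_Y-a\tau-a\gamma=(a+d)\gamma$, so $s_Y^Tu_Y=\gamma$. Therefore

$$Ks_Y+H^Ts_Z=(a+d)u_Y+(\gamma+\tau)s_Y=r_Y,$$

$$Hs_Y+JJ^Ts_Z=au_Z+\gamma s_Z+JJ^Ts_Z=r_Z.\qquad ■$$

## 4. Further Properties of the LHU and PBU

### 4.1. Special Cases: $s_Y=0$ or $s_Z=0$

Once $\alpha$ is chosen, the proofs above use only that $s\ne0$, that $\alpha\ne0$, and that $\alpha$ satisfies one scalar equation. That equation is $a(1-1/\alpha)+b\alpha^2=s_Z^Tr_Z$ for the LHU and (3.10) for the PBU. The same proofs therefore cover Corollaries 3.2, 3.3, 3.5 and 3.6 of Coleman and Fenyes.

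**Corollary 4.1**

*Let $B_{ZZ}$ be positive definite. In each case below, with the indicated $\alpha$, both updates are well defined, satisfy their quasi-Newton equations, and keep $B_{ZZ}^+$ positive definite.*

*(i) $s_Y=0$, $s_Z^Ty_Z>0$ and $\alpha=\pm(s_Z^Ty_Z/b)^{1/2}$. The LHU has $H=0$, the PBU has $K=0$ and $H^T=r_Ys_Z^T/d$, and both give*

$$B_{ZZ}^+=B_{ZZ}-\frac{B_{ZZ}s_Zs_Z^TB_{ZZ}}{b}+\frac{y_Zy_Z^T}{s_Z^Ty_Z}.$$

*(ii) $s_Z=0$, $s_Y\ne0$ and $\alpha=1$. Both updates have $E=0$ and $H=r_Zs_Y^T/a$, and the PBU has*

$$K=\frac{r_Ys_Y^T+s_Yr_Y^T}{a}-\frac{s_Y^Tr_Y}{a^2}\,s_Ys_Y^T.$$

**Proof:**

In case (i), $a=\gamma=0$ and $r_Z=y_Z$, so both scalar equations read $b\alpha^2=s_Z^Ty_Z$. Also $u_Y=r_Y/d$, which gives the stated $K$ and $H$. With $P=ww^T/w^Tw$, equation (3.2) becomes $J=L(I-P)+y_Zw^T/w^Tw$. Hence $JJ^T=L(I-P)L^T+y_Zy_Z^T/w^Tw$. This is the stated formula, because $w$ is parallel to $L^Ts_Z$ and $w^Tw=s_Z^Ty_Z$.

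In case (ii), $b=d=\tau=0$, so both scalar equations read $0=0$. The formulas follow from $w=0$, $u_Y=r_Y/a-(s_Y^Tr_Y)s_Y/(2a^2)$, and the fact that $u$ in (3.5) and $u_Z$ both equal $r_Z/a$. ■

The only other nonzero steps have $s_Y=0$ and $s_Z^Ty_Z\le0$. For these, (1.2) forces $s_Z^TB_{ZZ}^+s_Z\le0$, so no positive definite update exists.

### 4.2. The Minimum Change Condition

In the original derivation, $w$ is treated as a constant during the minimization. The minimum change property holds in this sense.

**Corollary 4.2**

*Assume the hypotheses of Theorems 3.2 and 3.3. Let $\alpha$ be a real root of the relevant cubic, and hold $w=\alpha L^Ts_Z$ fixed. The LHU is the unique minimizer of $\|H\|_F^2+\|E\|_F^2$ subject to*

$$Hs_Y+(L+E)w=r_Z. \tag{4.1}$$

*The PBU is the unique minimizer of $\|K\|_F^2+2\|H\|_F^2+\|E\|_F^2$ subject to $K=K^T$, (1.1) and (4.1).*

**Proof:**

Both updates are feasible, since $w=J^Ts_Z$. Any other feasible point differs from the update by matrices $\delta H$, $\delta E$ (and $\delta K$ for the PBU) that satisfy the homogeneous constraints. In the Frobenius inner product, the LHU gives

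$$\langle H,\delta H\rangle+\langle E,\delta E\rangle=u^T(\delta H\,s_Y+\delta E\,w)=0,$$

and the PBU gives

$$\langle K,\delta K\rangle+2\langle H,\delta H\rangle+\langle E,\delta E\rangle=2u_Y^T(\delta K\,s_Y+\delta H^Ts_Z)+2u_Z^T(\delta H\,s_Y+\delta E\,w)=0 .$$

The claims follow from the theorem of Pythagoras. ■

## 5. Discussion

The updates and the theorems are due to Coleman and Fenyes. Their proof for the LHU is itself short, and we have kept its observation that the cubic has a real root and no zero root. The rest is simplified in three ways.

First, nonsingularity needs no test. The original proof factors $J^T=L^T(I+\alpha s_Zu^T)$, invokes an inversion formula for the second factor, and evaluates the scalar in that formula. Equation (3.3) is the same relation read in the opposite direction. It is a rearrangement of $J=L+uw^T$ and $w=J^Ts_Z$, and nonsingularity is immediate from it.

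Second, the proof does not depend on the variational derivation. That derivation starts from $\alpha=1/(1-s_Z^Tu)$ and arrives at the cubic, whereas the theorem needs the converse for an arbitrary root. Dividing the cubic by $\alpha$ gives the converse in one line. The quasi-Newton equation is then just the definition of $u$.

Third, one calculation serves every case. The lower half of the PBU is the LHU with $a$ halved and $r_Z$ shifted along $s_Z$, and the steps with $s_Y=0$ or $s_Z=0$ are instances of the same lemma.

These results concern a single update in exact arithmetic. They make no claim about the conditioning of $B_{ZZ}^+$ or the convergence of an algorithm.
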